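\documentclass[11pt,twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,mathrsfs}
\usepackage{cite}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\dTh}{\partial\mathcal T_h}
\newcommand{\Pol}{\mathcal P}
\newcommand{\best}{\operatorname{best}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{An EDG Method with Only Vertex Unknowns for Distributed Optimal Control of Elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study unconstrained distributed control of the Poisson equation by an embedded discontinuous Galerkin (EDG) method of degree $m\ge1$. Its traces are generated by Taylor polynomials at the mesh vertices that satisfy the optimality system. In two dimensions and for odd $m$, it has at most $m$ global unknowns per vertex for each state, instead of about $3m-2$. On shape regular simplicial meshes of Lipschitz polyhedra, we bound the error by the best discontinuous approximation plus oscillation terms, with constants independent of the regularization parameter. For solutions in $H^{m+1}$ the fluxes converge with order $m$, and on convex domains the state, dual state, and control converge with order $m+1$. Thus, for smooth solutions on a given family of triangulations, and with asymptotically no more global unknowns than the standard EDG method of degree $k\ge2$, the flux order rises from $k$ to $3k-3$ or $3k-2$.
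\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedron with boundary $\Gamma$, and let $f,y_d\in L^2(\Omega)$, $g\in H^{1/2}(\Gamma)$, and $\gamma>0$. We seek the control $u$ that minimizes
\begin{equation}
J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2,
\end{equation}
where $-\Delta y=f+u$ in $\Omega$ and $y=g$ on $\Gamma$. With the dual state $z$, the minimizer is characterized by
\begin{subequations}\label{opt}
\begin{align}
-\Delta y&=f+u\quad\text{in }\Omega, & y&=g\quad\text{on }\Gamma,\\
-\Delta z&=y_d-y\quad\text{in }\Omega, & z&=0\quad\text{on }\Gamma,\\
z&=\gamma u\quad\text{in }\Omega.
\end{align}
\end{subequations}
The fluxes are $\bm q=-\nabla y$ and $\bm p=-\nabla z$.

In hybridizable discontinuous Galerkin (HDG) methods \cite{CGL}, only the numerical traces are globally coupled. EDG methods \cite{GCS} restrict the traces to a continuous subspace. This gives a smaller global system but costs one order of convergence \cite{CGSS}. Zhang, Zhang, and Singler \cite{ZZS1} applied the EDG method of degree $k$ to \eqref{opt}. For convex domains and smooth solutions, they proved order $k$ for $\bm q,\bm p$ and order $k+1$ for $y,z,u$. In \cite{ZZS2} they obtained orders $k+1$ and $k+2$, using traces of degree $k+1$. HDG methods for distributed control are analyzed in \cite{HSSZZ}, and with explicit dependence on $\gamma$ in \cite{LZ}. On a triangulation, flux order $m$ costs about $3m-2$ global unknowns per vertex and per state with these EDG methods, and at least about $3m$ with these HDG methods.

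We keep the equations and local spaces of \cite{ZZS1}, and shrink the trace space once more. Each Bernstein coefficient of a trace of degree $m$ is read from a Taylor polynomial at a nearby vertex, and that polynomial is constrained by \eqref{opt}. This improves the main theorem of \cite{ZZS1} in two ways.

First, the same orders need far fewer global unknowns: at most $2\lfloor m/2\rfloor+1$ per vertex if $d=2$, and $(\lfloor2m/3\rfloor+1)^2$ if $d=3$. For example, let $d=2$, let $\Omega$ be convex, and let $y,z$ be smooth. For odd $k\ge3$, with asymptotically no more unknowns than the method of degree $k$ in \cite{ZZS1} has on the same mesh, we obtain
\begin{align*}
\|y-y_h\|_\Omega&=O(h^{3k-1}), & \|z-z_h\|_\Omega&=O(h^{3k-1}),\\
\|\bm q-\bm q_h\|_\Omega&=O(h^{3k-2}), & \|\bm p-\bm p_h\|_\Omega&=O(h^{3k-2}),
\end{align*}
and
\[
\|u-u_h\|_\Omega=O(h^{3k-1}).
\]
For even $k$ the exponents are one lower. For $k=1$ there is no gain in order.

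Second, the estimates are of best approximation type, up to oscillation. They need neither extra smoothness nor quasi-uniform meshes, their constants are independent of $\gamma$, and convexity is used only for the additional order in $L^2$. They also hold for the full trace space of \cite{ZZS1}.

Several ingredients come from earlier work. Harmonic polynomials are attached to vertex patches in the partition of unity method \cite{MB}, where polynomials of degree $j$ give order $j$ in the standard analysis. Here, for $d=2$, they give order $2j+1$. Sorokina and Zhang \cite{SZ} use the differential equation to prescribe degrees of freedom inside the elements. Constraining Taylor polynomials by the equation is the quasi-Trefftz idea \cite{IMS}. The link between vertex derivatives and Bernstein coefficients is classical \cite{LS}, and for $d=2$, $m=3$ our traces come from the cubic Hermite element. The complex form of \eqref{opt} is also standard; see, e.g., \cite{BBCW}. Our low regularity analysis uses ideas from \cite{Gudi,Veeser}. Finally, patch reconstruction \cite{LLY} reaches any order with one unknown per element, but its stencil grows with the order. Our matrix has the block pattern of linear finite elements for every $m$.

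Section \ref{sec:scheme} defines the method, and Section \ref{sec:analysis} proves the error estimates. In Section \ref{sec:size} we count the unknowns and compare the count with a lower bound.

\section{EDG scheme for the optimal control problem}\label{sec:scheme}

\subsection{Notation}

Functions may be complex valued, and inner products are conjugate linear in the second argument. We write $\|\cdot\|_D$ for the $L^2(D)$ norm, and $\|\cdot\|_{l,D}$, $|\cdot|_{l,D}$ for the $H^l(D)$ norm and seminorm. The space of polynomials of degree at most $l$ is $\Pol^l$, with $\Pol^l=\{0\}$ for $l<0$.

Let $\Th$ be a conforming simplicial mesh of $\Omega$. The diameter $h_K$ of each element is at most $\varkappa$ times its inradius, and $h=\max_Kh_K$. For a vertex $a$, let $\omega_a$ be the interior of the union of the elements containing $a$. Let $h_a$ be its diameter, and let $\Pi_a$ be the $L^2(\omega_a)$ projection onto $\Pol^m$. Since $\Omega$ is Lipschitz, any two elements of $\omega_a$ are joined by a chain of elements of $\omega_a$ with common faces. The number of these elements is bounded, and their diameters are comparable to $h_a$.

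The stabilization $\tau$ is a constant $\tau_K$ on each $\partial K$, with $\tau_0\le\tau_Kh_K\le\tau_0^{-1}$ for a fixed $\tau_0>0$. On quasi-uniform meshes this includes the choice $\tau=h^{-1}$ of \cite{ZZS1}. Set
\[
(v,w)_{\Th}=\sum_K(v,w)_K,\qquad
\langle v,w\rangle_{\dTh}=\sum_K\langle v,w\rangle_{\partial K},\qquad
\|v\|_\tau^2=\langle\tau v,v\rangle_{\dTh},
\]
and $\|v\|_{1,\Th}^2=\|v\|_{\Th}^2+\|\nabla v\|_{\Th}^2$, with derivatives taken elementwise. Constants hidden in $\lesssim$ and $\simeq$ depend only on $\Omega$, $m$, $\varkappa$, and $\tau_0$.

Fix $m\ge1$. The local spaces are
\[
W_h=\{v\in L^2(\Omega):v|_K\in\Pol^m\ \ \forall K\in\Th\},\qquad \bm V_h=[W_h]^d.
\]
Let $\widetilde M_h$ be the space of continuous functions on the mesh skeleton that have degree at most $m$ on each face. Let $\widetilde M_h(o)$ be its subspace of functions vanishing on $\Gamma$.

We combine the two states by setting
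\[
\sigma=\gamma^{-1/2},\qquad w=y+i\sigma z,\qquad \bm s=\bm q+i\sigma\bm p=-\nabla w,\qquad F=f+i\sigma y_d.
\]
Then \eqref{opt} becomes
\begin{equation}\label{complex}
Lw:=-\Delta w+i\sigma w=F\quad\text{in }\Omega,\qquad w=g\quad\text{on }\Gamma.
\end{equation}
One complex unknown therefore means one real unknown for each state.

\subsection{The trace space}

Let $K$ have vertices $a_0,\dots,a_d$ and barycentric coordinates $\lambda_0,\dots,\lambda_d$. A multi-index $\alpha$ with $|\alpha|=m$ defines the point $\xi=\sum_l\alpha_la_l/m$ and the Bernstein polynomial $B_\xi=m!\,\lambda^\alpha/\alpha!$. For $P\in\Pol^m$ we write $P=\sum_\xi c_\xi(P)B_\xi$ on $K$. The coefficient $c_\xi(P)$ depends only on the restriction of $P$ to the smallest subsimplex containing $\xi$.

Let $\mathcal D$ be the set of all such points on the skeleton. The functions $B_\xi$, $\xi\in\mathcal D$, glued across elements, form a basis of $\widetilde M_h$. Those with $\xi\notin\Gamma$ form a basis of $\widetilde M_h(o)$.

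A point $\xi\in\mathcal D$ has at most $d$ nonzero indices $\alpha_l$. We may therefore assign to it a vertex $a(\xi)$ whose index is at least $\lceil m/d\rceil$. Every element or face that contains $\xi$ also contains $a(\xi)$. Define
\[
j=m-\lceil m/d\rceil,\qquad \mathcal D_a=\{\xi\in\mathcal D\setminus\Gamma:a(\xi)=a\}.
\]
Let $T_a^l$ denote the Taylor polynomial of degree $l$ at $a$, with $T_a^l=0$ for $l<0$. Note that $T_a^{j-2}LT_a^j=T_a^{j-2}L$.

\begin{lemma}\label{jets}
\textup{(a)} If $P\in\Pol^m$ and $\xi\in\mathcal D_a$, then $c_\xi(P)=c_\xi(T_a^jP)$.

\textup{(b)} For every $R\in\Pol^{j-2}$ there is $P\in\Pol^j$, depending linearly on $R$, such that
\[
T_a^{j-2}LP=R,\qquad \|P\|_{\omega_a}\lesssim h_a^2\|R\|_{\omega_a}.
\]
The constant does not depend on $\sigma$.
\end{lemma}

\begin{proof}
(a) Take an element containing $\xi$, with $a=a_0$. Then $P-T_a^jP$ is a combination of monomials of degree greater than $j$ in $\lambda_1,\dots,\lambda_d$. Multiply them by powers of $\sum_l\lambda_l=1$ to make them homogeneous of degree $m$. Only terms $\lambda^\alpha$ with $\alpha_0<m-j$ appear, whereas the index of $\xi$ satisfies $\alpha_0\ge m-j$.

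(b) Translate and scale so that $a=0$ and $h_a=1$; this replaces $\sigma$ by $\sigma h_a^2$. If the scaled $\sigma$ is at least one, take
\[
P=\sum_{l=0}^{j}(i\sigma)^{-l-1}\Delta^lR,
\]
which satisfies $LP=R$. Otherwise, fix a right inverse $G$ of $-\Delta$ that maps homogeneous polynomials of degree $n$ to homogeneous polynomials of degree $n+2$. Put
\[
\widetilde P=\sum_{l=0}^j(-i\sigma)^lG^{l+1}R,\qquad P=T_0^j\widetilde P.
\]
Then $L\widetilde P=R-(-i\sigma)^{j+1}G^{j+1}R$, and $T_0^{j-2}$ annihilates the last term. In both cases the coefficients of $P$ are bounded by those of $R$, uniformly in $\sigma$. Since $\omega_a$ lies in the unit ball and contains a ball of radius $\simeq1$, the norm bound follows.
\end{proof}

Our trace space is
\begin{equation}\label{Xh}
X_h=\bigoplus_aX_a,\qquad
X_a=\Big\{\sum_{\xi\in\mathcal D_a}c_\xi(P)B_\xi:\ P\in\Pol^j,\ T_a^{j-2}LP=0\Big\}.
\end{equation}
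The sum runs over all vertices and is direct because the sets $\mathcal D_a$ are disjoint. Lemma \ref{jets}(b) gives
\begin{equation}\label{dim}
\dim X_a\le n_j:=\dim\Pol^j-\dim\Pol^{j-2}.
\end{equation}
In particular, $n_j=2j+1$ for $d=2$ and $n_j=(j+1)^2$ for $d=3$.

The data enter through a known trace. On a boundary face $e$, let $g_e$ be the $L^2(e)$ projection of $g$ onto $\Pol^m$. For $\xi\in\mathcal D\cap\Gamma$, average over the boundary faces containing $\xi$:
\begin{equation}\label{gh}
g_\xi=\frac{\sum_{e\ni\xi}|e|\,c_\xi(g_e)}{\sum_{e\ni\xi}|e|},\qquad
g_h=\sum_{\xi\in\mathcal D\cap\Gamma}g_\xi B_\xi.
\end{equation}
Let $P_a$ be the polynomial given by Lemma \ref{jets}(b) for $R=T_a^{j-2}\Pi_aF$, and set
\begin{equation}\label{lift}
\widehat w_D=g_h+\sum_a\sum_{\xi\in\mathcal D_a}c_\xi(P_a)B_\xi.
\end{equation}
No point values of the data are required.

\subsection{The EDG Formulation}

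Let $Y_h$ be any linear space with $X_h\subset Y_h\subset\widetilde M_h(o)$. The method seeks $\bm s_h\in\bm V_h$, $w_h\in W_h$, and $\widehat w_h\in\widehat w_D+Y_h$ such that
\begin{subequations}\label{EDG}
\begin{align}
(\bm s_h,\bm r)_{\Th}-(w_h,\nabla\cdot\bm r)_{\Th}+\langle\widehat w_h,\bm r\cdot\bm n\rangle_{\dTh}&=0,\label{EDGa}\\
-(\bm s_h,\nabla v)_{\Th}+\langle\widehat{\bm s}_h\cdot\bm n,v\rangle_{\dTh}+i\sigma(w_h,v)_{\Th}&=(F,v)_{\Th},\label{EDGb}\\
\langle\widehat{\bm s}_h\cdot\bm n,\mu\rangle_{\dTh}&=0,\label{EDGc}
\end{align}
for all $(\bm r,v,\mu)\in\bm V_h\times W_h\times Y_h$, where
\begin{equation}
\widehat{\bm s}_h\cdot\bm n=\bm s_h\cdot\bm n+\tau(w_h-\widehat w_h).
\end{equation}
\end{subequations}
The real approximations are defined by
\[
w_h=y_h+i\sigma z_h,\qquad \bm s_h=\bm q_h+i\sigma\bm p_h,\qquad u_h=\gamma^{-1}z_h.
\]

The new method is the case $Y_h=X_h$. For $Y_h=\widetilde M_h(o)$, the real and imaginary parts of \eqref{EDG} give the method of \cite{ZZS1} of degree $m$, with $g_h$ as the discrete boundary data.

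Equations \eqref{EDGa}--\eqref{EDGb} determine $(\bm s_h,w_h)$ element by element from $\widehat w_h$ and $F$. After this elimination, $X_a$ is coupled with $X_b$ only if $a$ and $b$ belong to a common element. Different polynomials in \eqref{Xh} may give the same trace, so one should orthonormalize the coefficient vectors within each $X_a$. The global matrix is then $Z^*AZ$, where $A$ is the condensed matrix for $\widetilde M_h(o)$ in the Bernstein basis and $Z^*Z=I$.

\section{Error Analysis}\label{sec:analysis}

Define
\[
\best(v)=\inf_{v_h\in W_h}\|\nabla(v-v_h)\|_{\Th},\qquad
\osc(v)=\Big(\sum_ah_a^2\|v-\Pi_av\|_{\omega_a}^2\Big)^{1/2},
\]
and
\begin{equation}\label{E}
\mathcal E=\best(y)+\osc(f+u)+\gamma^{-1/2}\big(\best(z)+\osc(y_d-y)\big).
\end{equation}
Our main result is the following. None of its constants depends on $\gamma$, $h$, or $Y_h$.

\begin{theorem}\label{main}
Let $m\ge1$, $\gamma>0$, and $X_h\subset Y_h\subset\widetilde M_h(o)$. Then
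\begin{align}
\|\bm q-\bm q_h\|_{\Th}+\|y-y_h\|_{1,\Th}&\lesssim\mathcal E,\label{m1}\\
\|\bm p-\bm p_h\|_{\Th}+\|z-z_h\|_{1,\Th}&\lesssim\gamma^{1/2}\mathcal E.\label{m2}
\end{align}
If $\Omega$ is convex, then also
\begin{equation}\label{m3}
\|y-y_h\|_{\Th}\lesssim h\mathcal E,\qquad
\|z-z_h\|_{\Th}\lesssim\gamma^{1/2}h\mathcal E,\qquad
\|u-u_h\|_{\Th}\lesssim\gamma^{-1/2}h\mathcal E.
\end{equation}
If $y,z\in H^{l+1}(\Omega)$ for an integer $1\le l\le m$, then
\begin{equation}\label{m4}
\mathcal E\lesssim h^l\big(|y|_{l+1,\Omega}+\gamma^{-1/2}|z|_{l+1,\Omega}\big).
\end{equation}
Finally, there is $c=c(\Omega,m,\varkappa)>0$ such that, if $h^4\le c\gamma$, then \eqref{m1}--\eqref{m3} also hold with the oscillation terms in \eqref{E} replaced by $\osc(f)$ and $\osc(y_d)$.
\end{theorem}

\subsection{Preliminary material}

Let $\bm\Pi_V$ and $\Pi_W$ be the $L^2$ projections onto $\bm V_h$ and $W_h$. We use inverse inequalities for polynomials and the trace inequality
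\[
h_K^{-1/2}\|v\|_{\partial K}\lesssim h_K^{-1}\|v\|_K+\|\nabla v\|_K.
\]
For $P\in\Pol^m$ and $K\subset\overline\omega_a$, scaling gives
\begin{equation}\label{equiv}
\|P\|_{\omega_a}\simeq\|P\|_K\simeq|K|^{1/2}\max_{\xi\in K}|c_\xi(P)|.
\end{equation}
The second equivalence also holds on faces. We also use the Bramble--Hilbert lemma on vertex patches \cite[Section 7]{DS}:
\begin{equation}\label{BH}
\inf_{P\in\Pol^{n-1}}\sum_{l=0}^nh_a^l|v-P|_{l,\omega_a}\lesssim h_a^n|v|_{n,\omega_a},\qquad 0\le n\le m+1.
\end{equation}

Subtracting \eqref{EDGc} from the sum of \eqref{EDGa} and \eqref{EDGb} puts the method in the form
\begin{equation}\label{compact}
\mathscr B(\bm s_h,w_h,\widehat w_h;\bm r,v,\mu)=(F,v)_{\Th}\qquad\forall(\bm r,v,\mu)\in\bm V_h\times W_h\times Y_h,
\end{equation}
where
\begin{equation}\label{B}
\begin{split}
\mathscr B(\bm s_h,w_h,\widehat w_h;\bm r,v,\mu)
&=(\bm s_h+\nabla w_h,\bm r)_{\Th}-\langle w_h-\widehat w_h,\bm r\cdot\bm n\rangle_{\dTh}-(\bm s_h,\nabla v)_{\Th}\\
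&\quad+\langle\bm s_h\cdot\bm n+\tau(w_h-\widehat w_h),v-\mu\rangle_{\dTh}+i\sigma(w_h,v)_{\Th}.
\end{split}
\end{equation}

\begin{lemma}\label{energy}
For $(\bm r,v,\mu)\in\bm V_h\times W_h\times\widetilde M_h$ we have
\[
\operatorname{Re}\mathscr B(\bm r,v,\mu;\bm r,v,\mu)=\|\bm r\|_{\Th}^2+\|v-\mu\|_\tau^2.
\]
\end{lemma}

\begin{proof}
The remaining terms are $(\nabla v,\bm r)_{\Th}-\langle v-\mu,\bm r\cdot\bm n\rangle_{\dTh}$ minus its complex conjugate, and $i\sigma\|v\|_{\Th}^2$. They are purely imaginary.
\end{proof}

\begin{proposition}
The system \eqref{EDG} is uniquely solvable, and so are its local problems.
\end{proposition}

\begin{proof}
The system is square. For zero data, Lemma \ref{energy} gives $\bm s_h=\bm 0$ and $w_h=\widehat w_h$ on each $\partial K$. Then \eqref{EDGb} gives $w_h=0$, and so $\widehat w_h=0$. The same argument applies on a single element with zero trace.
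\end{proof}

\subsection{Proof of Main Result}

The proof has seven steps. Steps 1 and 2 show that the small trace space approximates solutions of \eqref{complex} as well as discontinuous polynomials do, up to oscillation. Steps 3--6 adapt the energy and duality arguments of \cite{ZZS1}. Both states are treated at once, so no auxiliary control problem is needed.

For $w\in H^1(\Omega)$ with $\Delta w\in L^2(\Omega)$, put $w_a=\Pi_aw$ and
\[
\eta_a=h_a^{-1}\|w-w_a\|_{\omega_a}+\|\nabla(w-w_a)\|_{\omega_a}+h_a\|\Delta(w-w_a)\|_{\omega_a},\qquad
\eta=\eta(w)=\Big(\sum_a\eta_a^2\Big)^{1/2}.
\]
For any $P\in\Pol^m$ we have $\|w_a-P\|_{\omega_a}\le\|w-P\|_{\omega_a}$. By inverse inequalities, $\eta_a$ is therefore bounded, up to a constant, by the same expression with $P$ in place of $w_a$.

\subsubsection{Step 1: From elementwise to patchwise approximation.}

\begin{lemma}\label{local}
We have $\eta\lesssim\best(w)+\osc(\Delta w)$.
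\end{lemma}

\begin{proof}
Fix $a$ and scale so that $h_a=1$. On each element $K$ of the patch, let $P_K\in\Pol^m$ minimize $\|\nabla(w-P_K)\|_K$ and have the same mean as $w$. Put $R=\Pi_a\Delta w$ and
\[
\rho=\sum_{K\subset\overline\omega_a}\|\nabla(w-P_K)\|_K+\|\Delta w-R\|_{\omega_a}.
\]
It is enough to show $\eta_a\lesssim\rho$. The Poincar\'e inequality gives $\|w-P_K\|_{1,K}\lesssim\rho$.

For $\phi\in H_0^1(K)$,
\[
(\Delta P_K-R,\phi)_K=(\nabla(w-P_K),\nabla\phi)_K+(\Delta w-R,\phi)_K.
\]
Taking $\phi=\lambda_0\cdots\lambda_d(\Delta P_K-R)$ gives $\|\Delta P_K-R\|_K\lesssim\rho$. Hence $\|\Delta(w-P_K)\|_K\lesssim\rho$ as well.

Now let two elements $K,K'$ of the patch share a face $e$, and set $Q=P_K-P_{K'}$. The last bounds and \eqref{equiv} give $\|\Delta Q\|_{\omega_a}\lesssim\rho$. Since $w$ has a single trace on $e$, also $\|Q\|_e\lesssim\rho$. For $\phi\in H^1(K\cup K')$ vanishing on the boundary of $K\cup K'$, Green's formula gives
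\[
\langle\partial_nQ,\phi\rangle_e=\sum_{S\in\{K,K'\}}\big[(\nabla(P_S-w),\nabla\phi)_S+(\Delta(P_S-w),\phi)_S\big],
\]
with $\bm n$ pointing out of $K$. Choose $\phi$ as the face bubble of $e$ times the extension of $\partial_nQ|_e$ that is constant along $\bm n$. This yields $\|\partial_nQ\|_e\lesssim\rho$.

Let $\Delta_e$ be the tangential Laplacian on $e$. The recursion
\[
\partial_n^{l+2}Q=\partial_n^l\Delta Q-\Delta_e\partial_n^lQ
\]
and inverse inequalities bound all normal derivatives of $Q$ on $e$ by a multiple of $\rho$. Therefore $\|Q\|_{\omega_a}\lesssim\rho$.

Fix one element $K_0$ of the patch. Following chains of elements gives $\|P_K-P_{K_0}\|_{\omega_a}\lesssim\rho$ for every $K$ in the patch. Thus $\|w-P_{K_0}\|_{1,\omega_a}+\|\Delta(w-P_{K_0})\|_{\omega_a}\lesssim\rho$, and so $\eta_a\lesssim\rho$.
\end{proof}

\subsubsection{Step 2: Approximation by the trace space.}

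\begin{lemma}\label{approx}
Let $w\in H^1(\Omega)$ with $\Delta w\in L^2(\Omega)$. Let $\widehat w_D$ be given by \eqref{lift} with $F=Lw$ and $g=w|_\Gamma$. There is $\widehat w_I\in\widehat w_D+X_h$ such that
\[
\|\Pi_Ww-\widehat w_I\|_\tau+\|w-\widehat w_I\|_\tau\lesssim\eta.
\]
\end{lemma}

\begin{proof}
The projection $\Pi_a$ commutes with multiplication by $i\sigma$, so
\[
\Pi_aF-Lw_a=-\Pi_a\Delta(w-w_a).
\]
The right side does not involve $\sigma$. By Lemma \ref{jets}(b), there is $S_a\in\Pol^j$ with
\[
T_a^{j-2}LS_a=T_a^{j-2}(\Pi_aF-Lw_a),\qquad \|S_a\|_{\omega_a}\lesssim h_a\eta_a.
\]
Set $Q_a=T_a^jw_a+S_a$. Then $T_a^{j-2}L(Q_a-P_a)=0$, and hence
\[
\widehat w_I:=g_h+\sum_a\sum_{\xi\in\mathcal D_a}c_\xi(Q_a)B_\xi\in\widehat w_D+X_h.
\]

We compare its coefficients with those of $w_a$, where $a=a(\xi)$. If $\xi\notin\Gamma$, Lemma \ref{jets}(a) gives
\[
|c_\xi(Q_a)-c_\xi(w_a)|=|c_\xi(S_a)|\lesssim h_a^{1-d/2}\eta_a.
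\]
If $\xi\in\Gamma$, then for each boundary face $e\ni\xi$,
\begin{equation}\label{bcoef}
|c_\xi(g_e)-c_\xi(w_a)|\lesssim|e|^{-1/2}\|w-w_a\|_e\lesssim h_a^{1-d/2}\eta_a.
\end{equation}
The same bound holds for the average $g_\xi$.

For every element $K\ni\xi$, \eqref{equiv} also gives
\[
|c_\xi(\Pi_Ww|_K)-c_\xi(w_a)|\lesssim|K|^{-1/2}\|w-w_a\|_K\lesssim h_a^{1-d/2}\eta_a.
\]
Consequently $\tau_K\|\Pi_Ww-\widehat w_I\|_{\partial K}^2\lesssim\sum_{a\in K}\eta_a^2$, and we sum over $K$. Finally, write $w-\Pi_Ww=(I-\Pi_W)(w-w_a)$ on $K$. The trace and inverse inequalities then give $\|w-\Pi_Ww\|_\tau\lesssim\eta$.
\end{proof}

\subsubsection{Step 3: The error equation.}

From now on $w$ is the solution of \eqref{complex}. We split the errors as follows:
\[
\begin{aligned}
\delta^{\bm s}&=\bm s-\bm\Pi_V\bm s, &\qquad \delta^w&=w-\Pi_Ww, &\qquad \delta^{\widehat w}&=w-\widehat w_I,\\
\varepsilon_h^{\bm s}&=\bm\Pi_V\bm s-\bm s_h, & \varepsilon_h^w&=\Pi_Ww-w_h, & \varepsilon_h^{\widehat w}&=\widehat w_I-\widehat w_h.
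\end{aligned}
\]
Note that $\varepsilon_h^{\widehat w}\in Y_h$. On an element $K\ni a$ we have $\delta^{\bm s}=-(I-\bm\Pi_V)\nabla(w-w_a)$ and $\delta^w=(I-\Pi_W)(w-w_a)$. Inverse inequalities give
\begin{equation}\label{proj}
\|\delta^{\bm s}\|_K+h_K\|\nabla\cdot\delta^{\bm s}\|_K+h_K^{-1}\|\delta^w\|_K+\|\nabla\delta^w\|_K\lesssim\eta_a.
\end{equation}

For $v\in W_h$ and $\mu\in Y_h$, the function $v-\mu$ is continuous on each $\partial K$. Let $\phi=\phi(v,\mu)\in W_h$ equal $v-\mu$ on each $\partial K$ and have zero Bernstein coefficients inside $K$. Then
\begin{equation}\label{phi}
v-\phi\in H_0^1(\Omega),\qquad
h_K^{-1}\|\phi\|_K+\|\nabla\phi\|_K\lesssim h_K^{-1/2}\|v-\mu\|_{\partial K}.
\end{equation}

\begin{lemma}\label{erroreq}
For all $(\bm r,v,\mu)\in\bm V_h\times W_h\times Y_h$,
\begin{equation}\label{err}
\mathscr B(\varepsilon_h^{\bm s},\varepsilon_h^w,\varepsilon_h^{\widehat w};\bm r,v,\mu)
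=-\langle\delta^{\widehat w},\bm r\cdot\bm n\rangle_{\dTh}+\mathcal R(v,\mu),
\end{equation}
where $|\mathcal R(v,\mu)|\lesssim\eta\,\|v-\mu\|_\tau$.
\end{lemma}

\begin{proof}
Insert $(\bm\Pi_V\bm s,\Pi_Ww,\widehat w_I)$ in \eqref{B}. After integration by parts, the terms containing $\bm r$ are
\[
(\bm s,\bm r)_{\Th}-(w,\nabla\cdot\bm r)_{\Th}+\langle\widehat w_I,\bm r\cdot\bm n\rangle_{\dTh}
=-\langle\delta^{\widehat w},\bm r\cdot\bm n\rangle_{\dTh}.
\]
Since $F=\nabla\cdot\bm s+i\sigma w$ and $(\Pi_Ww,v)_{\Th}=(w,v)_{\Th}$, the other terms minus $(F,v)_{\Th}$ equal
\[
\mathcal R(v,\mu)=-(\bm s,\nabla v)_{\Th}-(\nabla\cdot\bm s,v)_{\Th}
+\langle\bm\Pi_V\bm s\cdot\bm n+\tau(\Pi_Ww-\widehat w_I),v-\mu\rangle_{\dTh}.
\]
Subtracting \eqref{compact} proves \eqref{err}.

Because $v-\phi\in H_0^1(\Omega)$, we may replace $v$ by $\phi$ in the first two terms of $\mathcal R$. Next, integrate $\langle\bm\Pi_V\bm s\cdot\bm n,\phi\rangle_{\dTh}$ by parts and use $(\delta^{\bm s},\nabla\phi)_{\Th}=0$. This gives
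\[
\mathcal R(v,\mu)=-(\nabla\cdot\delta^{\bm s},\phi)_{\Th}+\langle\tau(\Pi_Ww-\widehat w_I),v-\mu\rangle_{\dTh}.
\]
The bound follows from \eqref{proj}, \eqref{phi}, and Lemma \ref{approx}.
\end{proof}

\subsubsection{Step 4: Estimates by an energy argument.}

Write $\theta_h=\varepsilon_h^w-\varepsilon_h^{\widehat w}$ on $\dTh$.

\begin{lemma}\label{enest}
We have $\|\varepsilon_h^{\bm s}\|_{\Th}+\|\theta_h\|_\tau+\|\varepsilon_h^w\|_{1,\Th}\lesssim\eta$.
\end{lemma}

\begin{proof}
Test \eqref{err} with $(\varepsilon_h^{\bm s},\varepsilon_h^w,\varepsilon_h^{\widehat w})$ and take real parts. Lemmas \ref{energy} and \ref{approx} and an inverse inequality give
\[
\|\varepsilon_h^{\bm s}\|_{\Th}^2+\|\theta_h\|_\tau^2\lesssim\eta\big(\|\varepsilon_h^{\bm s}\|_{\Th}+\|\theta_h\|_\tau\big).
\]
This bounds the first two terms. Testing with $(\nabla\varepsilon_h^w,0,0)$ then gives
\[
\|\nabla\varepsilon_h^w\|_{\Th}\lesssim\|\varepsilon_h^{\bm s}\|_{\Th}+\|\theta_h\|_\tau+\|\delta^{\widehat w}\|_\tau\lesssim\eta.
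\]
To bound $\|\varepsilon_h^w\|_{\Th}$, apply the Poincar\'e inequality to $\varepsilon_h^w-\phi(\varepsilon_h^w,\varepsilon_h^{\widehat w})\in H_0^1(\Omega)$ and use \eqref{phi}.
\end{proof}

\subsubsection{Step 5: Estimate for the boundary data.}

The weights in \eqref{gh} were chosen for the next lemma.

\begin{lemma}\label{bdry}
If $\Omega$ is convex and $\Psi\in H^2(\Omega)\cap H_0^1(\Omega)$, then
\[
|\langle g-g_h,\partial_n\Psi\rangle_\Gamma|\lesssim h\,\eta\,|\Psi|_{2,\Omega}.
\]
\end{lemma}

\begin{proof}
We first show that for each boundary vertex $a$ there is a constant $\chi_a$ with
\begin{equation}\label{chi}
\|\partial_n\Psi-\chi_a\|_e\lesssim\rho_a:=h_a^{1/2}|\Psi|_{2,\omega_a}\qquad\text{for all boundary faces }e\ni a.
\end{equation}
By \eqref{BH} and the trace inequality, some constant vector $\bm b$ satisfies $\|\nabla\Psi-\bm b\|_e\lesssim\rho_a$ on these faces. Put $\chi_e=\bm b\cdot\bm n_e$. Since $\nabla\Psi$ is normal to $e$,
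\[
\|\partial_n\Psi-\chi_e\|_e+|e|^{1/2}|\bm b-\chi_e\bm n_e|\lesssim\rho_a.
\]
For two such faces $e,e'$,
\[
(\chi_e-\chi_{e'})(1+\bm n_e\cdot\bm n_{e'})=(\chi_e\bm n_e-\chi_{e'}\bm n_{e'})\cdot(\bm n_e+\bm n_{e'}).
\]
Facets of $\Omega$ that meet cannot have opposite normals, so $1+\bm n_e\cdot\bm n_{e'}$ is bounded below by a positive constant depending on $\Omega$. Hence $|e|^{1/2}|\chi_e-\chi_{e'}|\lesssim\rho_a$, and \eqref{chi} follows.

On each boundary face $e$, the function $g-g_e$ has mean zero. Moreover, $\int_eB_\xi=|e|/\binom{m+d-1}{d-1}$ for $\xi\in e$, so \eqref{gh} implies
\[
\sum_{e\ni\xi}\big(c_\xi(g_e)-g_\xi\big)\int_eB_\xi=0.
\]
Choose a vertex $a_e$ of each boundary face $e$. The two cancellations give
\begin{align*}
\langle g-g_h,\partial_n\Psi\rangle_\Gamma
&=\sum_e\langle g-g_e,\partial_n\Psi-\chi_{a_e}\rangle_e\\
&\quad+\sum_{\xi\in\mathcal D\cap\Gamma}\ \sum_{e\ni\xi}\big(c_\xi(g_e)-g_\xi\big)\langle B_\xi,\partial_n\Psi-\chi_{a(\xi)}\rangle_e.
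\end{align*}
We have $\|g-g_e\|_e\le\|w-w_a\|_e\lesssim h_a^{1/2}\eta_a$ for $a=a_e$. By \eqref{bcoef}, also $|c_\xi(g_e)-g_\xi|\,\|B_\xi\|_e\lesssim h_a^{1/2}\eta_a$ for $a=a(\xi)$. Now use \eqref{chi} and the Cauchy--Schwarz inequality.
\end{proof}

\subsubsection{Step 6: Estimate for $\varepsilon_h^w$ by a duality argument.}

\begin{lemma}\label{dual}
If $\Omega$ is convex, then $\|\varepsilon_h^w\|_{\Th}\lesssim h\eta$.
\end{lemma}

\begin{proof}
Let $\Psi\in H_0^1(\Omega)$ solve $-\Delta\Psi-i\sigma\Psi=\varepsilon_h^w$. Since $(-\Delta\Psi,\Psi)_\Omega$ is real,
\[
\|\varepsilon_h^w\|_{\Th}^2=\|\Delta\Psi\|_\Omega^2+\sigma^2\|\Psi\|_\Omega^2=\|L\Psi\|_\Omega^2.
\]
Elliptic regularity on convex domains \cite{Grisvard} gives $|\Psi|_{2,\Omega}\lesssim\|\Delta\Psi\|_\Omega\le\|\varepsilon_h^w\|_{\Th}$.

We need a test trace in $X_h$ that is close to $\Psi$. Apply Lemma \ref{approx} to $\Psi$, with data $L\Psi$ and zero boundary values. This gives $\widehat\Psi_I\in\widehat\Psi_D+X_h$, and \eqref{BH} gives $\eta(\Psi)\lesssim h|\Psi|_{2,\Omega}$. The polynomials that define $\widehat\Psi_D$ in \eqref{lift} satisfy $\|P_a\|_{\omega_a}\lesssim h_a^2\|L\Psi\|_{\omega_a}$ by Lemma \ref{jets}(b). Therefore $\|\widehat\Psi_D\|_\tau\lesssim h\|L\Psi\|_\Omega$.

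Set $\widehat\Psi=\widehat\Psi_I-\widehat\Psi_D\in X_h$, $\bm\Phi=\nabla\Psi$, and $\delta^{\bm\Phi}=\bm\Phi-\bm\Pi_V\bm\Phi$. The preceding bounds and the trace inequality give
\begin{equation}\label{dualapprox}
\|\Psi-\widehat\Psi\|_\tau+\|\Pi_W\Psi-\widehat\Psi\|_\tau+\|\tau^{-1}\delta^{\bm\Phi}\cdot\bm n\|_\tau\lesssim h\|\varepsilon_h^w\|_{\Th}.
\end{equation}

Test \eqref{err} with $(\bm\Pi_V\bm\Phi,\Pi_W\Psi,\widehat\Psi)$. Since $\varepsilon_h^{\widehat w}$ is single valued and vanishes on $\Gamma$, integration by parts gives
\begin{align*}
(\nabla\varepsilon_h^w,\nabla\Psi)_{\Th}+i\sigma(\varepsilon_h^w,\Psi)_{\Th}&=\|\varepsilon_h^w\|_{\Th}^2+\langle\theta_h,\bm\Phi\cdot\bm n\rangle_{\dTh},\\
(\varepsilon_h^{\bm s},\nabla(\Psi-\Pi_W\Psi))_{\Th}&=\langle\varepsilon_h^{\bm s}\cdot\bm n,\Psi-\Pi_W\Psi\rangle_{\dTh}.
\end{align*}
The left side of \eqref{err} thus equals
\[
\|\varepsilon_h^w\|_{\Th}^2+\langle\theta_h,\delta^{\bm\Phi}\cdot\bm n\rangle_{\dTh}
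+\langle\varepsilon_h^{\bm s}\cdot\bm n,\Psi-\widehat\Psi\rangle_{\dTh}
+\langle\tau\theta_h,\Pi_W\Psi-\widehat\Psi\rangle_{\dTh}.
\]
Since $\delta^{\widehat w}$ is single valued and equals $g-g_h$ on $\Gamma$, the right side equals
\[
\langle\delta^{\widehat w},\delta^{\bm\Phi}\cdot\bm n\rangle_{\dTh}-\langle g-g_h,\partial_n\Psi\rangle_\Gamma+\mathcal R(\Pi_W\Psi,\widehat\Psi).
\]
By \eqref{dualapprox} and Lemmas \ref{approx}--\ref{bdry}, each of the six terms other than $\|\varepsilon_h^w\|_{\Th}^2$ is $\lesssim h\eta\|\varepsilon_h^w\|_{\Th}$ in modulus.
\end{proof}

\subsubsection{Step 7: Estimates for the fluxes, the states, and the control.}

Lemma \ref{enest} and \eqref{proj} give
\[
\|\bm s-\bm s_h\|_{\Th}+\|w-w_h\|_{1,\Th}\lesssim\eta.
\]
For convex $\Omega$, Lemma \ref{dual} and \eqref{proj} give $\|w-w_h\|_{\Th}\lesssim h\eta$. Lemma \ref{local} and \eqref{opt} give $\eta\lesssim\mathcal E$. Taking real and imaginary parts, and using $u-u_h=\gamma^{-1}(z-z_h)$, proves \eqref{m1}--\eqref{m3}.

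Estimate \eqref{m4} follows from standard approximation on elements and from \eqref{BH} with $n=l-1$, applied to $\Delta y$ and $\Delta z$.

Finally, $\Delta w=i\sigma w-F$ and $h_a\le2h$ imply $\osc(\Delta w)\le\osc(F)+4\sigma h^2\eta$. If $\sigma h^2$ is small enough, the last term is absorbed in Lemma \ref{local}. Then $\eta\lesssim\best(w)+\osc(F)$, which proves the last assertion of Theorem \ref{main}. \qed

\section{Size of the Global System}\label{sec:size}

We count global unknowns per vertex and per state, along mesh sequences in which the fraction of boundary vertices tends to zero.

For $d=2$, Euler's formula gives asymptotically three edges and two triangles per vertex. The method of degree $k$ in \cite{ZZS1} therefore has $3k-2$ unknowns per vertex. By \eqref{dim}, $X_h$ has at most $2\lfloor m/2\rfloor+1$. Theorem \ref{main} now gives the comparison announced in the introduction.

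\begin{corollary}
Let $d=2$ and $k\ge2$, and let $m$ be the largest odd integer not exceeding $3k-2$. Along such a sequence of shape regular meshes, the method with $Y_h=X_h$ has asymptotically no more global unknowns than the EDG method of degree $k$. If $y,z\in H^{m+1}(\Omega)$, its flux errors are $O(h^m)$. If $\Omega$ is also convex, its $L^2$ errors in $y$, $z$, and $u$ are $O(h^{m+1})$.
\end{corollary}

For $d=3$ the standard count depends on the mesh. If each cube of a Cartesian grid is split into six tetrahedra in the usual way, there are seven edges and twelve faces per vertex. The method of degree $k$ then has $6k^2-11k+6$ unknowns per vertex, while $X_h$ has at most $(\lfloor2m/3\rfloor+1)^2$. At equal degree, the ratio of these counts tends to $27/2$. Table \ref{tab} compares the flux orders at equal or smaller size.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c||c|c|c|c|}
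\hline
&\multicolumn{4}{c||}{$d=2$}&\multicolumn{4}{c|}{$d=3$}\\ \hline
flux order $k$ in \cite{ZZS1} &2&3&4&5&2&3&4&5\\ \hline
unknowns per vertex &4&7&10&13&8&27&58&101\\ \hline\hline
flux order $m$ with $X_h$ &3&7&9&13&2&7&10&14\\ \hline
unknowns per vertex, at most &3&7&9&13&4&25&49&100\\ \hline
\end{tabular}
\caption{Proved orders for smooth solutions, and asymptotic numbers of global unknowns. For $d=3$ the mesh is the subdivided Cartesian grid.}\label{tab}
\end{table}

The higher orders in the table require larger local problems and denser matrix blocks. A gain remains if one counts matrix entries instead. For $d=2$ and odd $m$, our sparsity pattern has asymptotically at most $7m^2$ entries per vertex. The pattern of the method of degree $k$ has
\[
7+24(k-1)+15(k-1)^2=15k^2-6k-2.
\]
For every $k\ge4$, the smallest odd $m>k$ satisfies $7m^2\le15k^2-6k-2$. This choice gives a higher order with fewer unknowns and no more matrix entries.

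A dimension count limits any further reduction. Call a method \emph{$n$-local} if it is linear in the data, and its fluxes on each element $K$ are a linear function of at most $2n$ real global unknowns and of the data on the elements touching $K$. The method with $Y_h=X_h$ is $(d+1)n_j$-local.

\begin{proposition}\label{lower}
Fix $\gamma>0$, $m\ge2$, and $n<n_m=\dim\Pol^m-\dim\Pol^{m-2}$. There are finitely many smooth solutions of \eqref{opt} with the following property. For every $n$-local method on a quasi-uniform family of meshes, and every sufficiently small $h$, one of them satisfies
\[
\|\bm s-\bm s_h\|_{\Th}\ge c\,h^{m-1},
\]
with $c>0$ independent of $h$.
\end{proposition}

\begin{proof}
Assume $0\in\Omega$. For a homogeneous harmonic polynomial $H$ of degree $\nu\le m$, define
\[
w_H=H\sum_{l\ge0}b_l|x|^{2l},\qquad b_0=1,\qquad b_l=\frac{i\sigma b_{l-1}}{2l(2l+2\nu+d-2)}.
\]
The series converges everywhere, and $Lw_H=0$. These functions span a space $\mathcal W$ of real dimension $2n_m$. Fix a Euclidean norm on $\mathcal W$.

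Suppose $w\in\mathcal W$ and $T_0^{m-1}\nabla w=0$. Then $i\sigma w(0)=\Delta w(0)=0$, so $T_0^mw=0$, and hence $w=0$. By continuity, the maps $w\mapsto T_x^{m-1}\nabla w$ are uniformly injective for $x$ in a small ball $B$ centered at $0$. We take $B$ so small that $3B\subset\Omega$. Taylor's theorem and scaling now give
\begin{equation}\label{lowK}
\|\nabla w\|_K^2\ge c\,h^{2m-2}|K|
\end{equation}
for all unit vectors $w\in\mathcal W$, all $K\subset B$, and small $h$.

Multiply $\mathcal W$ by a fixed smooth cutoff that is supported in $\Omega$ and equals one on $2B$. The products solve \eqref{complex} with $g=0$ and with data $F$ that vanish on $2B$.

Let $K\subset B$. For small $h$, the real linear map $w\mapsto\bm s_h|_K$ on $\mathcal W$ has rank at most $2n<2n_m$. It therefore vanishes at some unit vector, and for that vector the squared error on $K$ is bounded below by \eqref{lowK}. The sum of the squared errors on $K$ over a fixed real orthonormal basis of $\mathcal W$ is at least as large. Summing over $K\subset B$ proves the claim, with this basis as the finite set of solutions.
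\end{proof}

For example, suppose an element-local method on triangles attaches $n_V$ unknowns to each vertex and $n_E$ to each edge. Flux order $m\ge2$ requires $3(n_V+n_E)\ge2m+1$. The method then has asymptotically
\[
n_V+3n_E\ge\frac{2m+1}{3}
\]
unknowns per vertex. For odd $m$, our count is within a factor $3/2$ of this bound. The same inequality shows that the three unknowns per triangle of the case $k=1$ cannot give flux order two.

\section{Conclusions}

We restricted the EDG traces to a space generated by constrained Taylor polynomials at the vertices. For unconstrained control of the Poisson equation on shape regular simplicial meshes, the method is quasi-optimal up to oscillation, uniformly in $\gamma$. In two dimensions and for large $k$, it nearly triples the orders of \cite{ZZS1} for smooth solutions, with asymptotically no more global unknowns on the same mesh.

The constants in our estimates depend on $m$, and we have not tested the method numerically. Because $X_h$ couples the two states, the method discretizes the optimality system, and we do not derive it from a discrete minimization problem. We also leave open whether the gap to the lower bound of Proposition \ref{lower} can be closed, and how the construction extends to convection and to control constraints.

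\end{document}
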